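# A Sharp Threshold for Label Noise in Mean-field Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the second layer of a two-layer network is trained much faster than the first, label noise penalizes the degrees of freedom of the learned kernel. This penalty is concave, and the known convergence guarantee needs at least as many tasks as samples. We determine how much label noise can be used with any number of tasks, including one. For a single task, the critical noise variance is 27/4 times the product of the sample size, the temperature and the ridge parameter. Below this level, the entropy makes the whole objective strongly convex, and the algorithm with $N$ neurons and step size $\eta$ converges linearly to the global optimum up to an error $O(\eta+1/N)$. The constant cannot be improved. At every larger level, there is a tanh network whose mean-field dynamics is trapped forever. Over finite dictionaries of neurons, approximating the optimal value passes from polynomial time to NP-hard at the same constant.

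## 1 Introduction

Training the first layer of a two-layer network amounts to choosing a kernel. Takakura and Suzuki (2024), hereafter TS, made this precise in a two-timescale limit of the mean-field Langevin dynamics (MFLD). They observed that noise in the data pushes the learned kernel toward large degrees of freedom. As a remedy, they proposed refitting the second layer to freshly perturbed labels at every step. On average, this adds a multiple of the degrees of freedom to the objective.

Their convergence theorem for this procedure (TS, Theorem 5.5) assumes that the variance $\tilde\sigma^2/3$ of the added noise is at most $\lambda_{\min}(C_Y)$. Here $C_Y$ is the $n\times n$ second moment matrix of the label vectors of $T$ tasks. If $T<n$, this matrix is singular and no label noise is allowed. Yet their experiments use a single task, and the procedure works.

The obstacle is that the degrees of freedom is a concave function of the first-layer distribution. The usual analysis of the MFLD needs the energy, meaning the objective without its entropy term, to be convex. This leads to our question:

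*How much label noise can be added before learning the optimal kernel stops being tractable?*

Let $\lambda$ be the temperature and $\bar\lambda_a$ the ridge parameter. We show that the boundary is

$$
\frac{\tilde\sigma^2}{3}=\lambda_{\min}(C_Y)+\frac{27}{4}\,n\lambda\bar\lambda_a . \tag{1}
$$

Our results are the following.

- Up to the level (1), the entropy-regularized objective is convex for every bounded activation and every data set.
- Strictly below (1), the label noise procedure converges linearly, with discretization error $O(\eta+1/N)$ uniformly in time. The proof includes a short particle approximation argument that does not use convexity of the energy.
- If 27/4 is replaced by any larger constant, the MFLD for a tanh network can fail to approach the optimum from its standard initialization.
- For finite dictionaries, the optimal value can be approximated in polynomial time up to (1). For every larger constant this is NP-hard, even when all proximal Gibbs distributions have log-Sobolev constants of order one.

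### 1.1 Related Works

**Mean-field Analysis.** Linear convergence of the MFLD for convex energies is due to Nitanda et al. (2022) and Chizat (2022). Chen et al. (2022) and Suzuki et al. (2023) obtained uniform-in-time discretization bounds, and Wang et al. (2024) developed the two-timescale approach further. All of these results use a convex energy. Wang and Chizat (2026) study local convergence rates.

**Beyond Convex Energies.** Delgadino et al. (2023) related uniform log-Sobolev inequalities to the absence of phase transitions. Monmarché (2024) allows a small concave part in the energy. Bauerschmidt et al. (2025) and S. Wang (2025) reach the critical temperature for classes of pairwise interactions in continuous time. From the latter work and from Chen et al. (2022) we take the idea of comparing the empirical measure with conditional laws of one particle. Our energy is not pairwise, and we also treat discrete time and gradient noise shared by all particles.

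**Label Noise and Degrees of Freedom.** The implicit bias of label noise SGD has been studied by Damian et al. (2021), Li et al. (2022) and, for two-layer linear networks, Zhang et al. (2026). These works concern a different algorithm. Penalizing the degrees of freedom to select a kernel is classical; see Arlot and Bach (2009). We know of no earlier global guarantee for the procedure of TS with $T<n$.

**Computational Thresholds.** Hardness beginning exactly at a phase transition is known for spin systems (Sly, 2010; Galanis et al., 2024). We borrow from this literature the idea of encoding MAX-CUT in weakly coupled bistable components.

### 1.2 Notations

We write $\mathrm{KL}(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ and $\|\mu-\mu'\|_1=\int|d\mu-d\mu'|$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. A distribution $p$ satisfies the log-Sobolev inequality (LSI) with constant $\alpha$ if $\mathrm{KL}(\mu\|p)\le\frac1{2\alpha}\mathbb E_\mu|\nabla\log(d\mu/dp)|^2$ for all $\mu$. For $W=(w_1,\dots,w_N)$, we set $\mu_W=\frac1N\sum_i\delta_{w_i}$.

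## 2 Problem Settings

### 2.1 Two-timescale Network and Its Kernel

Fix inputs $X=(x^{(1)},\dots,x^{(n)})$ and label vectors $Y_1,\dots,Y_T\in\mathbb R^n$, and let $C_Y=\frac1T\sum_tY_tY_t^\top$. The network and its kernel are

$$
f(x;a,\mu)=\int a(w)h(x;w)\,d\mu(w),\qquad k_\mu(x,x')=\int h(x;w)h(x';w)\,d\mu(w),
$$

where $w\in\mathbb R^{d'}$. Fix $\lambda,\lambda_a,\lambda_w>0$, and put $\bar\lambda_a=\lambda\lambda_a$ and $\nu=N(0,I/\lambda_w)$. Let $\mathcal P$ be the set of distributions with $\mathrm{KL}(\mu\|\nu)<\infty$.

**Assumption 2.1.** The labels are bounded by $c_l$, and $|h|\le1$. For each training input, $h(x^{(j)};\cdot)$ has bounded continuous derivatives up to order four.

The activation $\tanh(u\cdot x+b)$ with $w=(u,b)$ qualifies. Smoothness is used only for statements about the dynamics.

The second layer fitted to labels $Z\in\mathbb R^n$ is

$$
a_\mu[Z]=\arg\min_a\ \frac1{2n}|Z-f(X;a,\mu)|^2+\frac{\bar\lambda_a}2\|a\|^2_{L^2(\mu)},
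$$

and the predictor for task $t$ is $f_t(x;\mu)=f(x;a_\mu[Y_t],\mu)$. We use the normalization

$$
B=\frac1{\bar\lambda_a},\qquad \phi(w)=\frac{h(X;w)}{\sqrt{n\bar\lambda_a}},\qquad K_\mu=\int\phi\phi^\top d\mu,\qquad R_\mu=(I+K_\mu)^{-1}.
$$

Then $|\phi|^2\le B$, and the degrees of freedom is $\mathrm{df}(\mu)=\operatorname{tr}(I-R_\mu)$. We abbreviate $K_{\mu_W}$ to $K_W$.

### 2.2 Label Noise Procedure

At each step, draw $\tilde\varepsilon_1,\dots,\tilde\varepsilon_T$ independently and uniformly from $[-\tilde\sigma,\tilde\sigma]^n$. Fit $\tilde a_t=a_\mu[Y_t+\tilde\varepsilon_t]$ and evaluate it on the original labels:

$$
U_{\tilde\varepsilon}(\mu)=\frac1T\sum_{t}\Big[\frac1{2n}|Y_t-f(X;\tilde a_t,\mu)|^2+\frac{\bar\lambda_a}2\|\tilde a_t\|^2_{L^2(\mu)}\Big].
$$

By Lemma A.1, the averaged objective, including weight decay and entropy, is

$$
\mathcal L(\mu)=\frac1{2n}\operatorname{tr}(C_YR_\mu)+\frac{\tilde\sigma^2}{6n}\,\mathrm{df}(\mu)+\lambda\,\mathrm{KL}(\mu\|\nu). \tag{2}
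$$

The main text of TS prints an extra factor $\bar\lambda_a$ in the middle term. Formula (2) agrees with the computation in their Appendix D.3.

Up to an additive constant, $\mathcal L/\lambda$ equals

$$
\mathcal F(\mu)=\Phi(K_\mu)+\mathrm{KL}(\mu\|\nu),\qquad \Phi(K)=\tfrac12\operatorname{tr}\big[A(I+K)^{-1}\big],\qquad A=\frac{C_Y-\tilde\sigma^2I/3}{n\lambda}. \tag{3}
$$

Its minimum $\mathcal F^*$ is attained, because sublevel sets of the KL divergence are weakly compact in $L^1(\nu)$. We measure the strength of the label noise by

$$
\beta=\frac{\big(\tilde\sigma^2/3-\lambda_{\min}(C_Y)\big)_+}{n\lambda\bar\lambda_a},\qquad \theta=\frac{4\beta}{27}. \tag{4}
$$

Thus $A\succeq-(\beta/B)I$. The theorem of TS covers $\beta=0$, and (1) is $\beta=27/4$.

### 2.3 Mean-field Langevin Dynamics

The proximal Gibbs distribution is

$$
p_\mu(dw)\propto\exp\big(\tfrac12\phi(w)^\top R_\mu AR_\mu\phi(w)\big)\,\nu(dw).
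$$

The MFLD for $\mathcal L$ is $dw_t=\lambda\nabla\log p_{\mu_t}(w_t)\,dt+\sqrt{2\lambda}\,d\mathsf B_t$, where $\mu_t$ is the law of $w_t$ and $\mathsf B$ is a Brownian motion.

For the implementable algorithm, define $\Phi_{\tilde\varepsilon}$ as in (3), with $\frac1T\sum_t\tilde\varepsilon_t\tilde\varepsilon_t^\top$ in place of $\tilde\sigma^2I/3$. Let $H_{\tilde\varepsilon}(W)=N\Phi_{\tilde\varepsilon}(K_W)+\frac{\lambda_w}2|W|^2$ and $H=\mathbb E H_{\tilde\varepsilon}$. The procedure of TS is

$$
W_{k+1}=W_k-\eta\lambda\nabla H_{\tilde\varepsilon^{(k)}}(W_k)+\sqrt{2\eta\lambda}\,\xi_k,\qquad W_0\sim\nu^{\otimes N}, \tag{5}
$$

with independent standard Gaussian $\xi_k$. For a law $\rho$ of $N$ particles, set

$$
\mathcal F^N(\rho)=N\,\mathbb E_\rho\Phi(K_W)+\mathrm{KL}(\rho\|\nu^{\otimes N}),\qquad \mathcal I(\rho)=\mathbb E_\rho|\nabla\log\rho+\nabla H|^2 .
$$

## 3 Convergence Analysis

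The energy $\Phi(K_\mu)$ need not be convex when $\beta>0$. However, its negative curvature is at most a fixed multiple of the curvature of the entropy.

**Theorem 3.1.** The functional $\Phi(K_\mu)+\theta\,\mathrm{KL}(\mu\|\nu)$ is convex on $\mathcal P$. Consequently, $\mathcal F$ is convex if $\beta\le27/4$, and it has a unique minimizer $\mu^*$ if $\beta<27/4$.

The proof is in Appendix B.1. It rests on the inequality

$$
\operatorname{tr}(R_\mu\Delta R_\mu\Delta R_\mu)\le\frac4{27}\int g^2|\phi|^2d\mu,\qquad \Delta=\int g\,\phi\phi^\top d\mu, \tag{6}
$$

where $4/27=\max_{k\ge0}k/(1+k)^3$. The degrees of freedom is most concave along small eigenvalues of the kernel. Those directions carry little weighted mass, so changing them costs much entropy.

The usual weak-interaction argument bounds the left side of (6) by $B^2\int g^2d\mu$, and so needs $\beta B\le1$. The lost factor $B$ matters. Take $\lambda=n^{-1/2}$ with $\lambda_a$ fixed, as in the generalization bound of TS (Theorem 4.4). For one task, that argument permits only $\tilde\sigma^2=O(n^{-1/2})$. Theorem 3.1 permits $\tilde\sigma^2\le81\lambda_a/4$ for every $n$.

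The standard entropy sandwich $\mathcal F(\mu)-\mathcal F^*\le\mathrm{KL}(\mu\|p_\mu)$ also relies on a convex energy. The next lemma replaces it.

**Lemma 3.2.** Every $p_\mu$ satisfies the LSI with constant $\alpha=\lambda_w\exp\big(-\frac\beta2-\frac{c_l^2}{2\lambda\bar\lambda_a}\big)$. If $\beta<27/4$, then for all $\mu\in\mathcal P$,

$$
\gamma\,\big(\mathcal F(\mu)-\mathcal F^*\big)\le\mathrm{KL}(\mu\|p_\mu),\qquad \gamma=\frac{1-\theta}{1-\theta+\beta B}. \tag{7}
$$

This is proved in Appendix B.2. At $\beta=0$ it gives $\gamma=1$.

In the rest of this section and in Appendix B, $C$ denotes constants that may depend on the data and the hyperparameters, but not on $N$, $\eta$ or the iteration number.

**Lemma 3.3.** Let $\beta<27/4$ and $N\ge2$. Every exchangeable law $\rho$ with a smooth positive density satisfies

$$
\frac1N\mathcal F^N(\rho)-\mathcal F^*\le\frac{\mathcal I(\rho)}{\gamma\alpha N}+\frac CN .
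$$

The proof, in Appendix B.3, applies (7) to the law of one particle given half of the others. It uses only (7), the LSI, and the smoothness of the energy as a function of a bounded feature mean.

We can now state the convergence guarantee.

**Theorem 3.4.** Suppose that Assumption 2.1 holds, with any $T\ge1$.

(a) If $\beta\le27/4$, the MFLD satisfies $\mathcal F(\mu_t)\to\mathcal F^*$ from every $\mu_0\in\mathcal P$. If $\beta<27/4$, then

$$
\mathcal F(\mu_t)-\mathcal F^*\le e^{-2\gamma\alpha\lambda t}\big(\mathcal F(\mu_0)-\mathcal F^*\big).
$$

(b) Let $\beta<27/4$, $N\ge2$ and $\eta\lambda\le\min\{1,1/\lambda_w\}$. Let $\rho_k$ be the law of $W_k$ in (5), conditional on the label noise. Then

$$
\frac1N\mathbb E\,\mathcal F^N(\rho_k)-\mathcal F^*\le e^{-\gamma\alpha\lambda\eta k/2}\big(\mathcal F(\nu)-\mathcal F^*\big)+C\Big(\eta+\frac1N\Big).
$$

Appendix B.4 contains the proof. As in TS, the constant $\alpha$ is exponentially small in $1/(\lambda\bar\lambda_a)$. The label noise reduces it by a factor of at most $e^{27/8}$.

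For a nonconvex energy, it is not automatic that this free energy gap controls the network. The next proposition, proved in Appendix B.5, shows that it does.

**Proposition 3.5.** In the setting of Theorem 3.4(b), for all $x,x'$ and every task $t$,

$$
\mathbb E\big|k_{\mu_{W_k}}(x,x')-k_{\mu^*}(x,x')\big|^2+\mathbb E\big|f_t(x;\mu_{W_k})-f_t(x;\mu^*)\big|^2\le C\Big(e^{-\gamma\alpha\lambda\eta k/2}+\eta+\frac1N\Big).
$$

**Remark 3.6.** Suppose that the observation noise is uniform on $[-\sigma,\sigma]$. The level that turns the expected objective into the bias-plus-variance criterion of TS is $\tilde\sigma^2=2\sigma^2$. Theorem 3.4 covers it for a single task as soon as $n\lambda\bar\lambda_a>8\sigma^2/81$.

Adding the optimality inequalities at two noise levels shows that $\mathrm{df}(\mu^*)$ is nonincreasing in $\tilde\sigma$. The reduction can be substantial below the threshold. For example, let $Y=0$ and let $h$ be the indicator of a set of weights whose prior mass tends to zero. The equation $\mu^*=p_{\mu^*}$ gives $\mathrm{df}(\mu^*)/\mathrm{df}(\nu)\to e^{-\beta/2}$, which is about $1/29$ at the threshold.

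## 4 Sharpness of the Threshold

### 4.1 Trapping of the Dynamics

Beyond the threshold, global convergence fails even for the standard activation and initialization.

**Theorem 4.1.** Let $\beta>27/4$, $T=1$, $\bar\lambda_a=1$, and $h(x;w)=\tanh(u\cdot x+b)$ with $x\in\mathbb R^2$. For all $\lambda,\lambda_w>0$ and every even $n$, there are a training set of size $n$ and $\delta>0$ such that the MFLD with $\tilde\sigma^2/3=\beta n\lambda\bar\lambda_a$ and $\mu_0=\nu$ satisfies

$$
\mathcal F(\mu_t)\ge\mathcal F^*+\delta\qquad\text{for all }t\ge0 .
$$

The construction is in Appendix C.1. The data have two distinct inputs, and each neuron gives them either equal or opposite signs. Above the threshold, the label noise makes one type of neuron dominate. The labels favor the first type, while the initialization lies behind a free energy barrier on the side of the second.

### 4.2 Computational Hardness

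Theorem 4.1 leaves open whether another algorithm could go further. To separate this question from the cost of searching over a high-dimensional weight, we list the neurons explicitly.

**Definition 4.2.** In a *finite dictionary* instance, $w\in\mathbb R$, and $\mathbb R$ is partitioned into intervals $I_0,\dots,I_m$ with masses $\nu_j=\nu(I_j)>0$. The vector $h(X;w)$ equals $h_j\in[-1,1]^n$ on $I_j$. The input consists of rational $h_j$, $\nu_j$, $Y_t$, $\lambda$, $\bar\lambda_a$ and $\tilde\sigma^2$.

For given masses $\mu_j=\mu(I_j)$, the best $\mu$ is proportional to $\nu$ on each interval. So $\mathcal F^*$ is a minimum over the simplex, as in multiple kernel learning.

**Theorem 4.3.** Consider computing $\mathcal F^*$ to additive accuracy $\delta$ for a finite dictionary.

(a) If $\beta\le27/4$, this takes time polynomial in the input length and $1/\delta$.

(b) For every rational $\beta>27/4$, there are constants $\delta,L>0$ for which the problem is NP-hard. This holds on instances with that value of $\beta$, with $T=1$, and with $L^{-1}\le dp_\mu/d\nu\le L$ for every $\mu$.

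(c) For any $\beta$, the time in (a) multiplied by $(m+1)^{\lceil\beta B/\delta\rceil}$ suffices.

We prove this in Appendix C.2, which also shows that the activation in (b) can be smoothed to meet Assumption 2.1. In the hard instances, every $p_\mu$ satisfies the LSI with constant $\lambda_w/L^2$. The hardness therefore does not come from sampling the proximal distributions. It comes from deciding which neurons to keep. By (c), a small ridge parameter is necessary for it.

## 5 Conclusion

The label noise procedure converges globally for any number of tasks when its variance is below (1). The same constant 27/4 marks the loss of convexity, the failure of the dynamics, and the onset of NP-hardness. The two negative results are worst-case statements, and the hardness result uses a dictionary activation. Particular data sets may tolerate more noise, and the threshold for random data remains open.

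## A Auxiliary Lemmas

**Lemma A.1** (TS, Appendix D.3). With $R=R_\mu$ and $S=I-R$,

$$
U_{\tilde\varepsilon}(\mu)=\frac1{2nT}\sum_t\big(Y_t^\top RY_t+\tilde\varepsilon_t^\top S\tilde\varepsilon_t\big).
$$

*Proof.* The ridge solution satisfies $f(X;a_\mu[Z],\mu)=SZ$ and $n\bar\lambda_a\|a_\mu[Z]\|^2_{L^2(\mu)}=Z^\top SRZ$. For $Z=Y+e$, the cross terms in $|RY-Se|^2+Z^\top SRZ$ cancel. The remaining terms are $Y^\top(R^2+SR)Y+e^\top(S^2+SR)e=Y^\top RY+e^\top Se$. ∎

**Lemma A.2.** Inequality (6) holds for every distribution $\mu$ and every $g\in L^2(\mu)$.

*Proof.* Work in an orthonormal eigenbasis of $K_\mu$, with eigenvalues $k_i$. If $k_i=0$, then $\phi_i=0$ $\mu$-a.e., so row and column $i$ of $\Delta$ vanish. We discard these indices.

The functions $\phi_i/\sqrt{k_i}$ are orthonormal in $L^2(\mu)$. Applying Bessel's inequality to $g\phi_j$ and summing over $j$ gives

$$
\sum_{i,j}\frac{\Delta_{ij}^2}{k_i}\le\int g^2|\phi|^2d\mu. \tag{8}
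$$

This is a form of the monotonicity of the largest quantum Fisher metric (Petz, 1996).

For $x,y>0$, the ratio $(1+x)/(1+y)$ lies between $1$ and $x/y$. Hence

$$
\frac{(1+x)+(1+y)}{\sqrt{(1+x)(1+y)}}\le\frac{x+y}{\sqrt{xy}}.
$$

Dividing by $((1+x)(1+y))^{3/2}$ yields

$$
\frac1{(1+x)^2(1+y)}+\frac1{(1+x)(1+y)^2}\le\sqrt{\frac x{(1+x)^3}\cdot\frac y{(1+y)^3}}\,\Big(\frac1x+\frac1y\Big)\le\frac4{27}\Big(\frac1x+\frac1y\Big).
$$

Since $\Delta$ is symmetric,

$$
\operatorname{tr}(R_\mu\Delta R_\mu\Delta R_\mu)=\sum_{i,j}\frac{\Delta_{ij}^2}{(1+k_i)^2(1+k_j)}\le\frac4{27}\sum_{i,j}\frac{\Delta_{ij}^2}{k_i}.
$$

Now apply (8). ∎

**Lemma A.3.** For $K\succeq0$, $R=(I+K)^{-1}$ and symmetric $\Delta$,

$$
\Phi'(K)=-\tfrac12RAR,\qquad \Phi''(K)[\Delta,\Delta]=\operatorname{tr}(AR\Delta R\Delta R).
$$

Moreover, $|\Phi''(K)[\Delta,\Delta]|\le\|A\|_{\rm op}\|\Delta\|_F^2$, and

$$
\Phi''(K)[\Delta,\Delta]\ge-\frac\beta B\operatorname{tr}(R\Delta R\Delta R)\ge-\frac\beta B\|\Delta\|_F^2 .
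$$

*Proof.* Differentiate the inverse twice. The matrix $R\Delta R\Delta R$ is positive semidefinite, and its trace is at most $\|\Delta\|_F^2$ because $0\prec R\preceq I$. Finally, use $A\succeq-(\beta/B)I$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $\mu,\mu'\in\mathcal P$ and $\mu_r=(1-r)\mu+r\mu'$. For $0<r<1$, the function $g=d(\mu'-\mu)/d\mu_r$ is bounded, and

$$
\frac{d^2}{dr^2}\mathrm{KL}(\mu_r\|\nu)=\int g^2d\mu_r .
$$

Also $K_{\mu'}-K_\mu=\int g\,\phi\phi^\top d\mu_r$. Lemmas A.2 and A.3 and the bound $|\phi|^2\le B$ give

$$
\frac{d^2}{dr^2}\Phi(K_{\mu_r})\ge-\frac\beta B\cdot\frac{4B}{27}\int g^2d\mu_r=-\theta\int g^2d\mu_r .
$$

Both functions of $r$ are continuous on $[0,1]$, so the first assertion follows.

By Cauchy–Schwarz, $\int g^2d\mu_r\ge\|\mu-\mu'\|_1^2$. Thus for $\theta\le1$,

$$
\mathcal F(\mu_r)\le(1-r)\mathcal F(\mu)+r\mathcal F(\mu')-\frac{1-\theta}2\,r(1-r)\|\mu-\mu'\|_1^2. \tag{9}
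$$

Let $\mu'=\mu^*$ be a minimizer. Use $\mathcal F(\mu_r)\ge\mathcal F^*$, divide by $1-r$, and let $r\to1$. This gives

$$
\mathcal F(\mu)-\mathcal F^*\ge\frac{1-\theta}2\|\mu-\mu^*\|_1^2, \tag{10}
$$

which proves uniqueness for $\theta<1$. ∎

### B.2 Proof of Lemma 3.2

We have $|R_\mu\phi|^2\le B$ and $-(\beta/B)I\preceq A\preceq(c_l^2/\lambda)I$. So the exponent defining $p_\mu$ lies in $[-\beta/2,\ c_l^2B/(2\lambda)]$. The Gaussian $\nu$ has LSI constant $\lambda_w$. Perturbing the log-density by a function of oscillation $\omega$ loses a factor of at most $e^{\omega}$ (Holley and Stroock, 1987). This gives $\alpha$.

Let $\mu^*$ be a minimizer, and put $\mu_r=(1-r)\mu+r\mu^*$ and $D=\|\mu-\mu^*\|_1$. Then $\|K_{\mu_r}-K_\mu\|_F\le BrD$. By the definition of $p_\mu$, the functional

$$
\mu'\mapsto\langle\Phi'(K_\mu),K_{\mu'}\rangle+\mathrm{KL}(\mu'\|\nu)
$$

equals $\mathrm{KL}(\mu'\|p_\mu)$ up to a constant. Taylor's theorem and Lemma A.3 therefore give

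$$
\mathcal F(\mu)-\mathcal F(\mu_r)\le\mathrm{KL}(\mu\|p_\mu)-\mathrm{KL}(\mu_r\|p_\mu)+\frac{\beta B}2r^2D^2 .
$$

Drop the negative term and combine with (9). For $\theta\le1$ and $r\in(0,1]$,

$$
r\big(\mathcal F(\mu)-\mathcal F^*\big)\le\mathrm{KL}(\mu\|p_\mu)+\frac{rD^2}2\big[\beta Br-(1-\theta)(1-r)\big]. \tag{11}
$$

For $\theta<1$, the bracket vanishes at $r=\gamma$. ∎

### B.3 Proof of Lemma 3.3

Let $W\sim\rho$, and let $\mathcal A$ be generated by the first $\lfloor N/2\rfloor$ particles. Define

$$
\bar\mu=\mathrm{Law}(w_N\mid\mathcal A),\qquad \tilde\mu=\mathrm{Law}(w_N\mid w_1,\dots,w_{N-1}).
$$

**Energy.** Let $K^{(1)}$ and $K^{(2)}$ be the averages of $\phi\phi^\top$ over the first $\lfloor N/2\rfloor$ particles and over the remaining ones. Given $\mu_W$, each group is a sample without replacement of size at least $N/3$. Hence

$$
\mathbb E[K^{(j)}\mid\mu_W]=K_W,\qquad \mathbb E\|K^{(j)}-K_W\|_F^2\le3B^2/N .
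$$

Exchangeability also gives $\mathbb E[K^{(2)}\mid\mathcal A]=K_{\bar\mu}$. Since $K^{(1)}$ is $\mathcal A$-measurable and conditional expectation minimizes mean squared error,

$$
\mathbb E\|K^{(2)}-K_{\bar\mu}\|_F^2\le\mathbb E\|K^{(2)}-K^{(1)}\|_F^2\le12B^2/N .
$$

Expand $\Phi(K^{(2)})$ once around $K_W$ and once around $K_{\bar\mu}$. In both expansions the linear term has mean zero. Therefore

$$
\mathbb E\|K_W-K_{\bar\mu}\|_F^2\le C/N,\qquad |\mathbb E\Phi(K_W)-\mathbb E\Phi(K_{\bar\mu})|\le C/N. \tag{12}
$$

**Entropy.** By exchangeability, $\mathrm{Law}(w_i\mid w_{<i})=\mathbb E[\tilde\mu\mid w_{<i}]$. The chain rule and convexity give

$$
\tfrac1N\mathrm{KL}(\rho\|\nu^{\otimes N})\le\mathbb E\,\mathrm{KL}(\tilde\mu\|\nu).
$$

Since $\mathbb E[\tilde\mu\mid\mathcal A]=\bar\mu$, every $\mathcal A$-measurable distribution $q$ satisfies

$$
\mathbb E\,\mathrm{KL}(\tilde\mu\|q)=\mathbb E\,\mathrm{KL}(\tilde\mu\|\bar\mu)+\mathbb E\,\mathrm{KL}(\bar\mu\|q).
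$$

Use this first with $q=\nu$ and then with $q=p_{\bar\mu}$. Together with (12), (7) and $\gamma\le1$, it gives

$$
\begin{aligned}
\frac1N\mathcal F^N(\rho)-\mathcal F^*&\le\mathbb E\,\mathrm{KL}(\tilde\mu\|\bar\mu)+\mathbb E[\mathcal F(\bar\mu)-\mathcal F^*]+\frac CN\\
&\le\frac1\gamma\,\mathbb E\,\mathrm{KL}(\tilde\mu\|p_{\bar\mu})+\frac CN .
\end{aligned}
$$

**Fisher information.** We have $\nabla\log\tilde\mu(w_N)=\nabla_N\log\rho(W)$ and $\nabla_NH(W)=-(\nabla\log p_{\mu_W})(w_N)$. In addition,

$$
|\nabla\log p_{\mu_W}-\nabla\log p_{\bar\mu}|\le C\|K_W-K_{\bar\mu}\|_F .
$$

Apply the LSI for $p_{\bar\mu}$ conditionally on $w_{<N}$. By (12) and exchangeability,

$$
\mathbb E\,\mathrm{KL}(\tilde\mu\|p_{\bar\mu})\le\frac1\alpha\mathbb E|\nabla_N\log\rho+\nabla_NH|^2+\frac CN=\frac{\mathcal I(\rho)}{\alpha N}+\frac CN .
$$

Substituting this into the entropy bound proves the lemma. ∎

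### B.4 Proof of Theorem 3.4

**Part (a).** The MFLD satisfies the dissipation identity

$$
\frac d{dt}\mathcal F(\mu_t)=-\lambda\,\mathbb E_{\mu_t}|\nabla\log(d\mu_t/dp_{\mu_t})|^2,
$$

whose derivation does not use convexity (Nitanda et al., 2022; Chizat, 2022). For $\beta<27/4$, Lemma 3.2 and Grönwall's inequality give the stated rate.

For $\beta=27/4$, let $G_t=\mathcal F(\mu_t)-\mathcal F^*$. Inequality (11) with $D\le2$ gives $G_t'\le-2\alpha\lambda r(G_t-2\beta Br)$. So $\limsup_tG_t\le2\beta Br$ for every $r\in(0,1]$, and $G_t\to0$.

**Part (b).** We use the interpolation method of Vempala and Wibisono (2019). Fix a step $k$, and write $\tilde H=H_{\tilde\varepsilon^{(k)}}$ and $Z=\tilde H-H$. For $0\le s\le\eta\lambda$, let

$$
V_s=W_k-s\nabla\tilde H(W_k)+\sqrt2\,\mathsf B_s .
$$

Let $\varrho_s$ be the law of $V_s$ given all the label noise. It is exchangeable and interpolates between $\rho_k$ and $\rho_{k+1}$.

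We first record bounds that hold uniformly in the label noise. The drift has the form $\nabla_i\tilde H=\lambda_ww_i+b(w_i,K_W)$, with $b$ bounded and Lipschitz. Since $\|K_W-K_{W'}\|_F\le C|W-W'|/\sqrt N$, the map $\nabla\tilde H$ is $C$-Lipschitz. Convexity of the square gives

$$
\mathbb E|V_s|^2\le(1-s\lambda_w)\mathbb E|W_k|^2+CNs .
$$

By induction, $\mathbb E|V_s|^2\le CN$, and consequently $\mathbb E|V_s-V_0|^2\le CNs$.

Put $S_s=\nabla\log\varrho_s+\nabla H$. Conditionally on the label noise, the Fokker–Planck equation of the interpolation yields

$$
\frac d{ds}\mathcal F^N(\varrho_s)=-\mathcal I(\varrho_s)+\mathbb E\big\langle S_s(V_s),\nabla\tilde H(V_s)-\nabla\tilde H(V_0)\big\rangle-\mathbb E\big\langle S_s(V_s),\nabla Z(V_s)\big\rangle .
$$

The middle term is at most $\frac12\mathcal I(\varrho_s)+CNs$. After integration by parts, the last term, including its sign, equals $\mathbb E\,\Gamma(V_s)$, where

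$$
\Gamma=\operatorname{div}\nabla Z-\nabla H\cdot\nabla Z .
$$

Now also average over the label noise. The function $\Gamma$ is linear in $Z$, which is centered and independent of $V_0$. Hence $\mathbb E\,\Gamma(V_0)=0$.

By Assumption 2.1, $\Gamma(W)=\sum_i\psi(w_i,K_W)$, where $\psi$ and its first two derivatives are bounded by $C(1+|w_i|)$. The first two derivatives of $K_W$ in any single particle are $O(1/N)$. Therefore

$$
|\nabla_j\Gamma|+\|\nabla_j^2\Gamma\|_F\le C\Big(1+|w_j|+\frac1N\sum_i|w_i|\Big).
$$

Itô's formula and the second moment bounds now give $|\mathbb E\,\Gamma(V_s)|\le CNs$.

Let $G(s)=\frac1N\mathbb E\,\mathcal F^N(\varrho_s)-\mathcal F^*$. These estimates and Lemma 3.3 give

$$
G'(s)\le-\frac{\mathbb E\,\mathcal I(\varrho_s)}{2N}+C\eta\le-\frac{\gamma\alpha}2G(s)+C\Big(\eta+\frac1N\Big).
$$

Apply Grönwall's inequality over the first $k$ steps, whose total length is $\lambda\eta k$. Finally, a Taylor expansion around $K_\nu$ gives $\frac1N\mathcal F^N(\nu^{\otimes N})\le\mathcal F(\nu)+C/N$. ∎

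### B.5 Proof of Proposition 3.5

Condition on the label noise and let $W\sim\rho_k$. Define $\check\mu=\frac1N\sum_i\mathrm{Law}(w_i\mid w_{<i})$. For a bounded vector-valued function $\psi$, the integral $\int\psi\,d(\mu_W-\check\mu)$ is an average of martingale differences. It has mean zero and second moment at most $\sup|\psi|^2/N$.

Apply this to $\psi=\phi\phi^\top$. Taylor's theorem and Young's inequality give

$$
\begin{aligned}
\mathbb E\Phi(K_W)-\mathbb E\Phi(K_{\check\mu})&\ge\mathbb E\big\langle\Phi'(K_{\check\mu})-\Phi'(K_{\mu^*}),K_W-K_{\check\mu}\big\rangle-\frac CN\\
&\ge-\frac{1-\theta}4\mathbb E\|\check\mu-\mu^*\|_1^2-\frac CN .
\end{aligned}
$$

The chain rule and convexity give $\frac1N\mathrm{KL}(\rho_k\|\nu^{\otimes N})\ge\mathbb E\,\mathrm{KL}(\check\mu\|\nu)$. Adding these bounds and using (10), we obtain

$$
\frac{1-\theta}4\mathbb E\|\check\mu-\mu^*\|_1^2\le\frac1N\mathcal F^N(\rho_k)-\mathcal F^*+\frac CN .
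$$

Next take $\psi=h(x;\cdot)h(x';\cdot)$. The mean squared error of $k_{\mu_W}(x,x')$ is at most $2/N+2\mathbb E\|\check\mu-\mu^*\|_1^2$. Averaging over the label noise and applying Theorem 3.4(b) proves the bound on the kernel.

The predictor

$$
f_t(x;\mu)=k_\mu(x,X)\big(k_\mu(X,X)+n\bar\lambda_aI\big)^{-1}Y_t
$$

is a Lipschitz function of finitely many kernel values, so the bound transfers to it. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

For a small $\epsilon>0$, define $z_0<1/2$ by $\log\frac{1-z_0}{z_0}=\frac{4\epsilon}9$. Choose unit vectors $v_1,v_2\in\mathbb R^2$ at angle $\pi(1-z_0)$. Let the first half of the inputs equal $Mv_1$ and the second half equal $Mv_2$. Let every label equal $\sqrt{2\lambda\epsilon}$.

Put $e_+=(1,\dots,1)/\sqrt n$ and $e_-=(1,\dots,1,-1,\dots,-1)/\sqrt n$. Then $B=1$ and $A=2\epsilon\,e_+e_+^\top-\beta I$.

**The limit $M=\infty$.** Replace the activation by $\operatorname{sign}(u\cdot x)$, and let

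$$
z(\mu)=\mu\{(u\cdot v_1)(u\cdot v_2)>0\}.
$$

Then $z(\nu)=z_0$ and $K_\mu=z\,e_+e_+^\top+(1-z)\,e_-e_-^\top$ with $z=z(\mu)$. For fixed $z$, the KL divergence is minimized by a density that is constant on this event and on its complement. So $\mathcal F_\infty(\mu)\ge F(z(\mu))$, with equality for such densities, where

$$
\begin{aligned}
F(z)&=F_0(z)+\epsilon F_1(z)+\text{const},\\
F_0(z)&=z\log z+(1-z)\log(1-z)-\frac\beta2\Big(\frac1{1+z}+\frac1{2-z}\Big),\\
F_1(z)&=\frac1{1+z}+\frac{4z}9 .
\end{aligned}
$$

The function $F_0$ is symmetric about $1/2$, and $F_0''(1/2)=4-16\beta/27<0$. Also $F_1'(1/2)=0$. For small $\epsilon$, therefore, $F'(1/2)=0$ and $F$ is strictly concave on a fixed neighborhood of $1/2$ that contains $z_0$. Fix such an $\epsilon$. Then $F(z_0)<F(1/2)$.

For $0<r\le1/2$,

$$
F(\tfrac12+r)-F(\tfrac12-r)=2\epsilon r\Big(\frac49-\frac1{9/4-r^2}\Big)<0 .
$$

A minimizer of $F$ on $[0,1/2]$ differs from $1/2$, so its mirror image is strictly better. Hence

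$$
\delta=\frac13\min\Big\{F(\tfrac12)-F(z_0),\ \min_{[0,1/2]}F-\min_{[0,1]}F\Big\}>0 .
$$

**Finite $M$.** The energy is bounded uniformly in $M$, and $\mathcal F_M$ decreases along the MFLD. So a single set $\{\mathrm{KL}(\mu\|\nu)\le C_0\}$ contains the trajectories for all $M$, as well as a minimizer of $\mathcal F_\infty$. The densities in this set are uniformly integrable. The features converge boundedly and $\nu$-a.e. as $M\to\infty$. Thus $|\mathcal F_M-\mathcal F_\infty|\le\delta$ on this set for large $M$.

For such an $M$ and all $t$,

$$
F(z(\mu_t))\le\mathcal F_M(\mu_t)+\delta\le\mathcal F_M(\nu)+\delta\le F(z_0)+2\delta<F(\tfrac12).
$$

The map $t\mapsto z(\mu_t)$ is continuous, because $\mu_t$ is weakly continuous and gives no mass to the boundary of the event. It starts below $1/2$ and never equals $1/2$, so it stays below. Consequently,

$$
\mathcal F_M(\mu_t)\ge\min_{[0,1/2]}F-\delta\ge\min_{[0,1]}F+2\delta\ge\mathcal F_M^*+\delta .
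$$

∎

### C.2 Proof of Theorem 4.3

**Part (a).** By Theorem 3.1, the objective is convex on the simplex. Its magnitude is at most exponential in the input length, and it can be evaluated to any given precision in polynomial time. The ellipsoid method therefore applies (Grötschel et al., 1988).

**Part (b).** We use the following result of Berman and Karpinski (1999). There is $\delta_0>0$ such that approximating the maximum cut of a 3-regular graph on $m$ vertices within additive error $\delta_0m$ is NP-hard. Below, the constants in $O(\cdot)$ depend only on $\beta$.

*Step 1: a double well.* Fix a rational $\tau\in(0,1]$ with $\beta'=\beta-\tau^2>27/4$. Let $q(k)=k/(1+k)$ and

$$
g(k)=\frac{\beta'}2q(k)+k\log k-k-\ell k,\qquad k\ge0 .
$$

Then $g'=\psi-\ell$, where

$$
\psi(k)=\log k+\frac{\beta'}{2(1+k)^2},\qquad \psi'(k)=\frac1k\Big(1-\frac{\beta'k}{(1+k)^3}\Big).
$$

Since $\beta'>27/4$, the function $\psi$ increases from $-\infty$, then decreases, and then increases to $+\infty$. For $\ell$ strictly between its two local extreme values, $g$ has exactly two local minima, both nondegenerate. The left minimum is deeper near the lower end of this range, and the right one is deeper near the upper end.

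By continuity, we can choose $\ell$ so that the two minima $k_-<k_+$ have equal depth. Since $g$ grows superlinearly, there is $c_0>0$ such that

$$
g(k)-\min g\ge c_0\min\{t,t^2\},\qquad t=\operatorname{dist}(k,\{k_-,k_+\}). \tag{13}
$$

Choose $\ell_1$ so that $\frac32\tau^2q(k)^2-\ell_1k$ takes the same value at $k_-$ and $k_+$.

*Step 2: the instance.* Let $J\ge9$ be a large constant integer, and put $\epsilon=1/J$. Fix a rational $\kappa>0$ with $|\log\kappa-\ell-\epsilon\ell_1|\le\epsilon^2$.

Take a 3-regular graph on $m$ vertices, with edge set $E$ and adjacency matrix $\mathsf A$. Greedily partition its edges into five matchings. Let $n_0\in[m,2m)$ be a power of two, and let $n=Jn_0$.

For each vertex $j$, form $h_j\in\{\pm1\}^n$ from $J$ blocks, each a row of the $n_0\times n_0$ Hadamard matrix. In block $c\le5$, two vertices receive the same row exactly when they are paired by matching $c$. In the other blocks, all vertices receive different rows. The matrix $V=[h_1,\dots,h_m]/\sqrt n$ then has Gram matrix

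$$
G=V^\top V=I+\epsilon\mathsf A .
$$

Complete the instance by setting $h_0=0$, $B=J^2m$, and

$$
\lambda=\bar\lambda_a=\frac1B,\qquad \nu_j=\frac\kappa B\ \ (j\ge1),\qquad Y=\frac{\tau}{B(1+3\epsilon)}\sum_{j\ge1}h_j,\qquad \frac{\tilde\sigma^2}3=\frac{\beta n}{B^2}.
$$

We take $J$ large enough that $J^2\ge2\max\{\kappa,k_+\}$, so that $\nu_0\ge1/2$. With $y=\frac\tau{1+3\epsilon}V\mathbf 1$, we have

$$
A=\frac{yy^\top-\beta I}B,\qquad V^\top y=\tau\mathbf 1,\qquad |y|^2=\frac{\tau^2m}{1+3\epsilon}.
$$

*Step 3: expansion of the objective.* For $j\ge1$, put $k_j=B\mu_j$ and $q_j=q(k_j)$. Let $P=\operatorname{diag}(k_j)$ and $Q=\operatorname{diag}(q_j)$. Then $K_\mu=VPV^\top$ and $I+GP=(I+\epsilon\mathsf AQ)(I+P)$. Therefore

$$
I-R_\mu=VP(I+GP)^{-1}V^\top=V\mathsf MV^\top,\qquad \mathsf M=Q(I+\epsilon\mathsf AQ)^{-1}.
$$

Uniformly in $k$, we have $\mathsf M=Q-\epsilon Q\mathsf AQ+O(\epsilon^2)$ in operator norm. Since $\mathsf A$ has zero diagonal,

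$$
\operatorname{tr}(\mathsf MG)=\sum_jq_j+O(\epsilon^2m),\qquad \mathbf 1^\top\mathsf M\mathbf 1=\sum_jq_j-2\epsilon\sum_{ij\in E}q_iq_j+O(\epsilon^2m).
$$

The energy and the entropy are

$$
\begin{aligned}
B\,\Phi(K_\mu)&=\frac{|y|^2-\beta n}2-\frac{\tau^2}2\mathbf 1^\top\mathsf M\mathbf 1+\frac\beta2\operatorname{tr}(\mathsf MG),\\
B\,\mathrm{KL}(\mu\|\nu)&=\sum_{j\ge1}\Big(k_j\log\frac{k_j}\kappa-k_j+\kappa\Big)+r,
\end{aligned}
$$

where $r=B(\mu_0\log(\mu_0/\nu_0)-\mu_0+\nu_0)$. This remainder satisfies $0\le r\le2B(\mu_0-\nu_0)^2$.

Let $\ell_1'=(\log\kappa-\ell)/\epsilon=\ell_1+O(\epsilon)$. Combining the last two displays gives

$$
B\mathcal F=\frac{|y|^2-\beta n}2+m\kappa+\sum_jg(k_j)+\epsilon\,\Xi(k)+r+O(\epsilon^2m), \tag{14}
$$

where $\Xi(k)=\tau^2\sum_{ij\in E}q_iq_j-\ell_1'\sum_jk_j$.

*Step 4: rounding.* The function $\Xi$ is $O(1)$-Lipschitz in each coordinate. Round each $k_j$ to the nearest of $k_\pm$, at distance $t_j$. By (13), for small $\epsilon$ the quantity $\sum_jg(k_j)+\epsilon\,\Xi(k)$ increases by at most

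$$
\sum_j\big(O(\epsilon)t_j-c_0\min\{t_j,t_j^2\}\big)\le O(\epsilon^2m).
$$

Every $k\in\{k_-,k_+\}^m$ is feasible and has $r=O(m^2/B)=O(\epsilon^2m)$. Since $r\ge0$ everywhere, restricting (14) to these points changes its minimum by $O(\epsilon^2m)$.

Each such point defines a cut. By 3-regularity,

$$
\Xi(k)=\sum_j\Big(\frac32\tau^2q_j^2-\ell_1k_j\Big)-\frac{\tau^2}2\sum_{ij\in E}(q_i-q_j)^2+O(\epsilon m).
$$

The first sum does not depend on the cut, by the choice of $\ell_1$. Hence

$$
B\mathcal F^*=-\frac{\beta n}2+c_1m-c_2\,\epsilon\cdot\mathrm{maxcut}+O(\epsilon^2m),\qquad c_2=\frac{\tau^2}2\big(q(k_+)-q(k_-)\big)^2>0 .
$$

Here $c_1$ depends only on $\beta$ and $J$, so rational approximations of $c_1$ and $c_2$ can be built into the reduction. Take $\delta=\epsilon^4$, so that $B\delta=\epsilon^2m$. Knowing $\mathcal F^*$ within $\delta$ then determines the maximum cut within $O(\epsilon m)$. For a large enough constant $J$, this error is below $\delta_0m$, which proves NP-hardness.

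*Step 5: proximal distributions and smoothing.* Let $v_j$ be column $j$ of $V$. The exponent defining $p_\mu$ is zero on $I_0$. On $I_j$ it equals

$$
\tfrac12\big[(v_j^\top R_\mu y)^2-\beta|R_\mu v_j|^2\big].
$$

We have $V^\top R_\mu y=\tau(I-G\mathsf M)\mathbf 1$. The absolute row sums of $G\mathsf M$ are at most $(1+3\epsilon)/(1-3\epsilon)\le2$. So the exponent lies in $[-\beta/2,9/2]$, and $L=e^{(\beta+9)/2}$ works.

To smooth the activation, multiply it by a smooth cutoff with values in $[0,1]$. Let the cutoff vanish near the endpoints of the intervals and equal one outside a set $\mathcal E$. The kernel still has the form $VPV^\top$, so the bound on the exponent persists.

The same bound says that $B|\partial\Phi/\partial k_j|=O(1)$. Thus the two objectives differ by $O(\mu(\mathcal E))$. A minimizer of either one satisfies $\mu=p_\mu$, and hence $\mu(\mathcal E)\le L\nu(\mathcal E)$. Taking $\nu(\mathcal E)$ to be a small enough constant changes $\mathcal F^*$ by at most $\delta/2$, so hardness persists at accuracy $\delta/2$.

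**Part (c).** By (a), we may assume $\beta>0$. Since $A+(\beta/B)I\succeq0$, the objective is a convex functional plus $\frac\beta{2B}\mathrm{df}(\mu)$. As a function of $K$, the degrees of freedom is concave, with second derivative at least $-2\|\Delta\|_F^2$. Its tangent at $K'$ therefore exceeds it by an amount in $[0,\|K-K'\|_F^2]$.

Let $N=\lceil\beta B/\delta\rceil$. Sampling $N$ neurons independently from a minimizer $\mu^*$ shows that some $N$-tuple $W$ satisfies $\|K_W-K_{\mu^*}\|_F^2\le B^2/N$.

For each of the $(m+1)^N$ tuples of dictionary elements, replace the degrees of freedom by its tangent at $K_W$. Each resulting problem is convex, and the smallest of their optimal values lies in $[\mathcal F^*,\ \mathcal F^*+\beta B/(2N)]$. Solving each of them to accuracy $\delta/2$ completes the proof. ∎
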